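# Local Signed Features from Fully Grown Random Forests Without an Impurity Threshold: A Sharp Window for $m_{\rm try}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path prevalence measures how often a signed feature occurs on a test point's decision paths in a Random Forest (RF). Its existing theory counts only splits whose impurity decrease exceeds a threshold, and it requires balanced splits and $m_{\rm try}\asymp p$. We ask whether the threshold is needed. We study fully grown, unconstrained CART trees with $m_{\rm try}=p^{\alpha}$ under the Locally Spiky Sparse model. At a test point where the interactions are active, plain counting recovers the local signed features exactly when $\alpha$ lies in an explicit window. Both endpoints are ratios of a label variance to its optimal sub-Gaussian variance proxy. Below the window, signal is lost whatever the threshold. Above it, polynomially many independent noise features lie on almost every path. For a rare binary outcome, the window is nonempty for an interaction that raises the risk and empty for one that lowers it. We also find the exact limit of the thresholded path prevalence, show that the global step of LocalLSSFind fails on unconstrained trees, and repair it.

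## 1 Introduction

A simple way to explain one prediction of an RF [3] is to follow the test point down every tree and report the features that it nearly always meets, with the directions taken. Counting features on decision paths is the basis of iterative RF [1, 14]. Vuk, Ihlo and Behr [19] formalized the local version as *path prevalence*. They combined it with a global statistic in the algorithm LocalLSSFind, which they proved consistent under the Locally Spiky Sparse (LSS) model.

Their statistic ignores splits with impurity decrease below a constant $\epsilon>0$. This excludes from the analysis the part of the tree that fits noise. It also introduces a parameter that depends on the scale and strength of the signal. One might expect it to be unnecessary, since different trees should fit the noise with different features. We ask whether this is true: **which features lie on almost all of a test point's paths when every split is counted?**

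The answer depends on the shape of the label distribution. With $m$ candidates per node, a path waits about $p/m$ steps for each signal feature and meanwhile splits on noise. These splits either remove a few observations at a time or quickly use up the node. For $m=p^\alpha$, the first behavior occurs when $\alpha>\sigma^2/\tau^2$, where $\sigma^2$ is the variance of the labels in the node and $\tau^2$ is their sub-Gaussian variance proxy. A path needs the first behavior until it has collected the signal. It needs the second afterwards, because otherwise all trees work through the same list of noise features. These two requirements give the two ends of the window in Theorem 1.

### 1.1 Related work

The closest results are those of Behr, Wang, Li and Yu [2] on depth-weighted prevalence and of Vuk, Ihlo and Behr [19] on path prevalence. Both assume $\epsilon>0$, balanced splits and $m\asymp p$. Our recovery result needs none of the three. In exchange, it requires $p$ to grow polynomially in $n$ and the label distribution to depend only on the Boolean terms of the model. We borrow the notion of a desirable feature from these papers. Sutera et al. [16] study another local score, mainly for totally randomized trees on infinite samples.

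Prediction guarantees for high-dimensional forests also use many candidates: a fixed fraction of $p$ in [8], and $m\gg p/\log n$ in [13]. Xu, Cai and Tan [20] use an impurity threshold to stop CART before noise drives the splits. Durst, Fröhlich and Behr [9] analyze the competition between noise features in a stump.

The preference of CART for very unbalanced splits on noise goes back to [4], and its harm to pointwise estimation is quantified in [6, 7]. Ishwaran [11] argued that it also lets a tree recover from uninformative splits. The lower end of our window makes this idea quantitative. The competition between short and long segments in Lemma 1 is known for standardized increments of random walks; see Kabluchko and Wang [12]. Coupling a test point's path to a simpler process is also the strategy of [17], for binary features.

### 1.2 Paper structure

Section 2 defines the statistics and Section 3 the model. Section 4 states the theorems and derives them from two propositions. Section 5 evaluates the window for binary outcomes, and Section 6 discusses limitations. The propositions are proved in the appendix.

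## 2 Methodology

### 2.1 Review of RF

The data $\mathcal D$ consist of $n$ i.i.d. rows $(\mathbf x_i,y_i)\in[0,1]^p\times\mathbb R$. At each node, a uniformly random set of $m=m_{\rm try}$ features is *offered*. The tree makes the split on an offered feature that most reduces the sum of squared deviations of the labels. This reduction, divided by $n$, is the impurity decrease $\Delta$. Thresholds lie midway between consecutive values in the node. Ties are broken by a ranking of the pairs (feature, cut position) that is independent of the data and of the offers. A node is a leaf when its labels are all equal.

### 2.2 Prevalence statistics

A signed feature is a pair $(k,b)$, with $b=-1$ for the lower side of a split and $b=+1$ for the upper side. For a path $\mathcal P$, the set $\hat{\mathcal F}_\epsilon(\mathcal P)$ contains $(k,b)$ if the first split on $k$ along $\mathcal P$ has $\Delta\ge\epsilon$ and the path takes side $b$. Let $\mathcal P^*$ be the path of the test point $\mathbf x^*$ in a random tree $T$. Following [19], put
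$$
\mathrm{PP}_\epsilon(S^\pm)=\mathbb P_T\big(S^\pm\subseteq\hat{\mathcal F}_\epsilon(\mathcal P^*)\mid\mathcal D,\mathbf x^*\big).
$$
For $\eta\in(0,1)$ we study the selection rule
$$
\hat D_\epsilon=\{(k,b):\mathrm{PP}_\epsilon(\{(k,b)\})\ge1-\eta\}.
$$
The rule $\hat D_0$ counts every split.

The depth-weighted prevalence $\mathrm{DWP}_\epsilon$ of [2] is defined like $\mathrm{PP}_\epsilon$, for a path that tosses a fair coin at each split. LocalLSSFind first finds the minimal nonempty sets with $|S^\pm|\le s_{\max}$ and $2^{|S^\pm|}\mathrm{DWP}_\epsilon(S^\pm)\ge1-\eta_{\rm DWP}$. It then returns those with $\mathrm{PP}_\epsilon(S^\pm)\ge1-\eta_{\rm PP}$.

We also define the *guided path*. It tosses a coin at splits with $\Delta\ge\epsilon$ and otherwise enters the child with more rows. Its prevalence is denoted by $\mathrm{DWP}^{g}_\epsilon$.

## 3 LSS model and assumptions

### 3.1 LSS model and local signed features

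As in [2, 19], let
$$
\mathbb E(Y\mid X)=\beta_0+\sum_{j=1}^J\beta_j\prod_{k\in S_j}\mathbf 1(X_k\le\gamma_k).
$$
The sets $S_j$ are nonempty and disjoint, $\beta_j\ne0$, and $\gamma_k\in(0,1)$. None of these depends on $n$. The $s\ge1$ features in $S_*=\bigcup_jS_j$ are signal, and the others are noise.

The basic signed interactions (BSIs) are the sets $S_j\times\{-1\}$, together with $S_j\times\{+1\}$ when $|S_j|=1$. Let $z_k=\operatorname{sign}(x_k^*-\gamma_k)$. A BSI is a *BSI for $\mathbf x^*$* if its signs agree with $z$.

For $k\in S_j$, call $(k,z_k)$ *decisive* if $z_l=-1$ for all other $l\in S_j$. The set $D^*$ of decisive signed features consists of the members of the BSIs for $\mathbf x^*$ and of the features that alone switch off an interaction. We call $\mathbf x^*$ *fully active* if every interaction of size at least two is switched on at $\mathbf x^*$. In that case $D^*=\{(k,z_k):k\in S_*\}$ is the union of the BSIs for $\mathbf x^*$.

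### 3.2 States and their exponents

A *state* $A$ is a set of signed signal features with at most one sign per feature. Its cell $Q_A$ is the set of points lying on side $b$ of $\gamma_k$ for all $(k,b)\in A$. A feature $k\in S_j$ is *desirable* at $A$ if it does not occur in $A$ and $A$ contains no $(l,+1)$ with $l\in S_j$. On $Q_A$, the Boolean terms depend only on the desirable features. A state without desirable features is *terminal*.

For a nondegenerate law $\nu$ on $[-1,1]$ with variance $\sigma^2$, define
$$
\Lambda(\lambda)=\log\mathbb E_\nu e^{\lambda(Y-\mathbb E_\nu Y)},\qquad
\tau^2=\sup_{\lambda\ne0}\frac{2\Lambda(\lambda)}{\lambda^2},\qquad
\theta(\nu)=\frac{\sigma^2}{\tau^2}.
$$
Then $\sigma\le\tau\le1$, and $\theta<1$ whenever the third central moment is nonzero. Let $\nu_A$ be the law of $Y$ given $X\in Q_A$, with parameters $\sigma_A,\tau_A,\theta(A)$. Given $\alpha$, we call $A$ **stable** if $\theta(A)<\alpha$ and **fragile** if $\theta(A)>\alpha$.

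For an ordering $\pi$ of $S_*$, the *scan* starts from $\emptyset$, visits the features in the order $\pi$, and adds $(k,z_k)$ whenever $k$ is desirable. A state is *reachable* if some scan passes through it. Let $A(\pi,z)$ be the first state of the scan that is terminal or fragile. The endpoints of the window are
$$
\alpha_-=\max\{\theta(A):A\text{ reachable},\ D^*\not\subseteq A\},\qquad
\alpha_+=\theta\big(\mathrm{Law}(Y\mid X=\mathbf x^*)\big),
$$
with $\max\emptyset=0$.

For $k$ desirable at $A$, let $d_{A,k}\neq0$ be the difference between the means of $\nu_{A\cup\{(k,-1)\}}$ and $\nu_{A\cup\{(k,+1)\}}$. Taking the minimum over such pairs, put
$$
\epsilon_0=\min_{A,k}\ \mathrm{vol}(Q_A)\,d_{A,k}^2\,\gamma_k(1-\gamma_k)>0 .
$$

### 3.3 Assumptions on the model and the RF tree ensemble

- **C1 (Features).** $X$ is uniform on $[0,1]^p$.
- **C2 (Labels).** $|Y|\le1$. The law of $Y$ given $X$ is nondegenerate, depends only on the values of the $J$ Boolean terms, and does not change with $n$.
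- **C3 (Test point).** The signal coordinates of $\mathbf x^*$ are fixed, with $x_k^*\ne\gamma_k$. Its noise coordinates are either i.i.d. uniform and independent of everything else, or deterministic and contained in a fixed compact subinterval of $(0,1)$.
- **A1 (Trees).** Trees are fully grown on all of $\mathcal D$, with no balance constraint.
- **A2 (Growth).** $p=n^{\rho+o(1)}$ and $m=p^{\alpha+o(1)}$, where $\rho>0$ and $\max(0,1-1/\rho)<\alpha\le1$. No state has $\theta(A)=\alpha$.

C2 covers binary labels and bounded additive noise. The case $\alpha<1-1/\rho$ is trivial: a path has fewer than $n\ll p/m$ steps, so it is unlikely ever to be offered a signal feature.

## 4 Main theoretical results

We assume C1–C3 and A1–A2 throughout. "With high probability" (whp) means with probability tending to one.

**Theorem 1 (Recovery without an impurity threshold).**

1. *If $\alpha<\alpha_-$, some $(k,b)\in D^*$ satisfies $\sup_{\epsilon\ge0}\mathrm{PP}_\epsilon(\{(k,b)\})\le1-1/s!+o_P(1)$.*
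2. *If $\alpha_-<\alpha<\alpha_+$, then*
$$
\mathrm{PP}_0(D^*)\overset p\to1,\qquad \max_{(k,b)\notin D^*}\mathrm{PP}_0(\{(k,b)\})\le\frac s{s+1}+o_P(1).
$$
*Hence $\hat D_0=D^*$ whp for every $\eta\in(0,1/(s+1))$.*
3. *If $\mathbf x^*$ is fully active and $\alpha>\max(\alpha_-,\alpha_+)$, there is $c>0$ such that, for every $\eta>0$, the set $\hat D_0$ contains at least $n^c$ noise features whp.*

At a fully active point, $\hat D_0$ is therefore consistent for all small $\eta$ if and only if $\alpha_-<\alpha<\alpha_+$. Part 3 includes $m\asymp p$, the regime of [2, 19].

The proof rests on two propositions. Put $w=p/m$. The offered sets along a path can be generated as an i.i.d. sequence $M_1,M_2,\ldots$, independent of the data. Let $T_k$ be the first step at which $k$ is offered. Let $\pi$ order $S_*$ by these times, with ties broken at random, so that $\pi$ is uniform. Let $t_*$ be the largest $T_k$ among the features in $A(\pi,z)$, or $0$ if there are none.

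**Proposition 1.** *Let $\alpha<1$ and $0<\epsilon<\epsilon_0$. Whp, the path $\mathcal P^*$ has the following properties.*

- *(a) In its first $t_*$ steps it splits once on each feature of $A(\pi,z)$, with the corresponding sign and with $\Delta\ge\epsilon$. All other splits in these steps are on noise features and have $\Delta<\epsilon$.*
- *(b) If $A(\pi,z)$ is fragile, the path ends before step $t_*+w/\log n$, and it is offered no signal feature after step $t_*$.*
- *(c) Every split after step $t_*$ has $\Delta<\epsilon$.*

*The same holds for the guided path, with $z$ replaced by independent fair signs.*

**Proposition 2.** *Under the hypotheses of Theorem 1(3), there are $c>0$ and a set $\mathcal K$ of noise features, determined by $\mathcal D$, such that $|\mathcal K|\ge2n^c$ whp and*
$$
|\mathcal K|^{-1}\,\#\{k\in\mathcal K:(k,+1)\in\hat{\mathcal F}_0(\mathcal P^*)\}\overset p\to1 .
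$$

*Proof of Theorem 1.* By Markov's inequality, an event that holds whp has conditional probability $1-o_P(1)$ given $(\mathcal D,\mathbf x^*)$.

(1) Choose a fragile reachable state $A$, an element $(k,b)\in D^*\setminus A$, and an ordering whose scan passes through $A$. With probability $1/s!$, $\pi$ is this ordering. Then $A(\pi,z)\subseteq A$ is fragile, and by Proposition 1(a,b) the path never splits on $k$.

(2) Every reachable terminal state contains $D^*$ and has exponent $\alpha_+$, so it is fragile. Every reachable fragile state contains $D^*$, because $\alpha>\alpha_-$. Thus $A(\pi,z)$ is always fragile and contains $D^*$. By Proposition 1(a,b), whp it is exactly the set of signed signal features on the path.

If $k\in S_j$ and $(k,z_k)$ is not decisive, another feature $l\in S_j$ has $z_l=+1$. The scan skips $k$ whenever $l$ precedes it, so
$$
\mathbb P\big((k,z_k)\in A(\pi,z)\big)\le1/2. \tag{1}
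$$
The pair $(k,-z_k)$ is never added. Finally, for every noise feature $k$,
$$
\mathrm{PP}_0(\{(k,b)\})\le\mathbb P\Big(T_k\le\max_{l\in S_*}T_l+\frac w{\log n}\Big)+\mathbb P_T\big(\text{(b) fails}\mid\mathcal D,\mathbf x^*\big).
$$
The right side does not depend on $k$. The times $T_l/w$ of $s+1$ given features converge jointly to i.i.d. exponentials, so it tends to $s/(s+1)$ in probability.

(3) By Proposition 2, the average of $\mathrm{PP}_0(\{(k,+1)\})$ over $k\in\mathcal K$ tends to one in probability. Hence whp at least half of these prevalences exceed $1-\eta$. ∎

A positive threshold removes the upper end of the window and leaves the lower end unchanged.

**Theorem 2 (Limit of the thresholded path prevalence).** *Let $\alpha<1$ and $0<\epsilon<\epsilon_0$. Then*
$$
\sup_{S^\pm}\big|\mathrm{PP}_\epsilon(S^\pm)-\mathbb P_\pi\big(S^\pm\subseteq A(\pi,z)\big)\big|\overset p\to0 .
$$
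*If also $\alpha>\alpha_-$, then $\hat D_\epsilon=D^*$ whp for every $\eta\in(0,1/2)$.*

*Proof.* Proposition 1(a,c) gives $\hat{\mathcal F}_\epsilon(\mathcal P^*)=A(\pi,z)$ whp, and $\pi$ is independent of $(\mathcal D,\mathbf x^*)$. If $\alpha>\alpha_-$, then $A(\pi,z)$ always contains $D^*$. The second claim now follows from (1). ∎

The global step of LocalLSSFind does depend on the balance assumption of [19], which standard implementations do not enforce.

**Theorem 3 (Failure and repair of the global step).** *Fix $\epsilon>0$. In parts 1 and 2, let $S^\pm$ be any BSI.*

1. *If $\alpha<1$, then $\mathrm{DWP}_\epsilon(S^\pm)\overset p\to0$.*
2. *If $\alpha=1$ and $m\le(1-C_m)(p-s)$ for a constant $C_m>0$, then*
$$2^{|S^\pm|}\mathrm{DWP}_\epsilon(S^\pm)\le1-C_m^s/2+o_P(1).$$
3. *Suppose that $\alpha<1$, that all nonterminal states are stable, and that $\epsilon<\epsilon_0$. Run LocalLSSFind with $\mathrm{DWP}^g_\epsilon$ in place of $\mathrm{DWP}_\epsilon$, with $\eta_{\rm DWP}\in(0,1/4)$ and $\eta_{\rm PP}\in(0,1)$. Whp it returns exactly the BSIs for $\mathbf x^*$ of size at most $s_{\max}$.*

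Theorem 1 of [19] requires $\eta_{\rm DWP}<C_m^s/2$. In the setting of part 2, LocalLSSFind therefore misses every BSI for every such choice.

*Proof.* (1) A node whose split has $\Delta\ge\epsilon$ contains at least $\epsilon n$ rows, as do its ancestors. At most $1/\epsilon$ nodes at depth $t$ are this large. Hence $\mathrm{DWP}_\epsilon(S^\pm)\le st/w+2^{-t}/\epsilon$ for every $t$. Since $w\to\infty$, the claim follows.

(2) In any tree, the coin path contains $S^\pm$ with probability at most $2^{-|S^\pm|}$, because the first split on each feature requires a fresh coin to fall correctly [2]. With probability at least $C_m^s$, no signal feature is offered at the root. All states are stable by A2. By Lemma 5 in the appendix, the root then has a child with $O(\log^2n)$ rows, except on an event of probability $o(1)$. No split inside that child has $\Delta\ge\epsilon$, so for such trees the bound is halved.

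(3) By Proposition 1, $\mathrm{DWP}^g_\epsilon(S^\pm)$ converges uniformly in $S^\pm$ to $\mathbb P(S^\pm\subseteq A(\pi,z))$, where $z$ is uniform and the scan runs to a terminal state. The limit is zero unless $S^\pm$ is a state. For a state, $2^{|S^\pm|}$ times the limit equals
$$\mathbb P\big(S^\pm\subseteq A(\pi,z)\mid z\text{ agrees with }S^\pm\big).$$
This is $1$ if $S^\pm$ is a union of BSIs. Otherwise, one of two cases occurs for some $j$.

- $S^\pm$ uses $k\in S_j$ but omits $l\in S_j$. With probability $1/4$, $z_l=+1$ and $l$ precedes $k$.
- $S^\pm$ uses two features $k,l\in S_j$ and contains $(l,+1)$. With probability $1/2$, $l$ precedes $k$.

On either event the scan skips $k$, so the conditional probability is at most $3/4$. The global step thus finds exactly the BSIs of size at most $s_{\max}$. By Theorem 2, the path prevalence of a BSI tends to $1$ if its signs agree with those of $\mathbf x^*$, and to $0$ otherwise. ∎

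## 5 Application to binary outcomes

For $Y\in\{0,1\}$ the splitting rule is the Gini rule. A Bernoulli($q$) variable has $\tau^2=(1-2q)/(2\ell)$, where $\ell=\log((1-q)/q)$ [5]. Therefore
$$
\theta(q)=\frac{\ell}{\sinh\ell},
$$
which increases from $0$ to $1$ as $q$ increases from $0$ to $1/2$.

Consider one interaction and a test point at which it is switched on. Let the outcome have probability $q_1$ when the interaction is on and $q_0$ when it is off, with $q_0,q_1\in(0,1/2)$. A reachable state $A\ne D^*$ has outcome probability $q_0+(q_1-q_0)\prod_k\gamma_k$, where the product runs over the signal features missing from $A$. This lies strictly between $q_0$ and $q_1$.

If the interaction **raises** the risk, the window is the nonempty interval
$$
\theta\big(q_0+(q_1-q_0)\max_k\gamma_k\big)<\alpha<\theta(q_1).
$$
For $q_0=0.02$, $q_1=0.3$ and $\gamma_k=1/4$, it is approximately $(0.462,\,0.890)$. The usual choice $m=\sqrt p$ then recovers the signed features without any impurity threshold whenever $\rho<2$. The choice $m=p/2$ does not.

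If the interaction **lowers** the risk, then $\alpha_+<\alpha_-$. Plain counting fails for every exponent allowed by A2, whereas a small positive $\epsilon$ restores consistency for $\alpha_-<\alpha<1$.

## 6 Discussion

Agreement between trees does not by itself certify a feature. Above the window, the trees agree on features that are independent of the response and of all other features. Inside it, paths end soon after the signal is exhausted, and agreement alone identifies the signal.

The results are asymptotic on the scale of $\log p$, and we have not studied how large $p$ must be for the transitions to be visible. The upper endpoint is sufficient at every test point, but we prove it necessary only at fully active points. The critical exponents remain open. Like [2, 19], we exclude the bootstrap and dependent features.

## Appendix A: Notations

We identify a node with its set of rows and write $N_A=\{i:\mathbf x_i\in Q_A\}$. The *gain* of a split into $N_l$ and $N_r$ rows is
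$$
G=n\Delta=\frac{N_lN_r}{N_l+N_r}(\bar y_l-\bar y_r)^2, \tag{2}
$$
and it is zero if a side is empty. Adding a row raises a sum of squared deviations by an amount in $[0,4]$. Hence
$$
\text{adding or deleting one row changes a gain by at most }4. \tag{3}
$$

Put $j_0=\lceil\log^2n\rceil$. An *end cut* has at most $j_0$ rows on one side, and so has gain at most $4j_0$. A cut is *central* if each side has at least $1\%$ of the rows. A set of rows is *$A$-typical* if it has at least $n^{c_0}$ rows and its label distribution function is uniformly within $\delta_n$ of that of $\nu_A$. Here $c_0>0$ is sufficiently small and $\delta_n\to0$ sufficiently slowly. A probability is *negligible* if it is $O(n^{-C})$ for every $C$.

## Appendix B: Preliminaries

We use three classical results.

- **Hoeffding [10].** The moment generating function of a sum of $j$ draws without replacement is at most that for draws with replacement. For values in $[-1,1]$, the sum deviates from its mean by at least $x$ with probability at most $2e^{-x^2/(2j)}$.
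- **Kolmogorov [15, Theorem 5.2.2].** Consider a sum of independent, centered, uniformly bounded variables with total variance $V$. If $x\to\infty$ and $x^2=o(V)$, it exceeds $x\sqrt V$ with probability at least $e^{-(1+o(1))x^2/2}$.
- **Vapnik–Chervonenkis [18].** If a class of sets picks out at most $e^{o(N)}$ subsets of any $2N$ points, then frequencies in $N$ i.i.d. draws are uniformly within $o_P(1)$ of the probabilities.

**Lemma 1 (Gains under a random order).** *Put $N\le n$ labels from $[-1,1]$ in uniformly random order. Let $G_j$ be the gain of the cut after position $j$.*

*(a) For all $j$ and $g>0$, $\mathbb P(G_j\ge g)\le2e^{-g/4}$.*

*Now let the labels be $A$-typical, write $\sigma=\sigma_A$ and $\tau=\tau_A$, and let $g=(a+o(1))\log n$ with $a>0$. The following bounds hold uniformly over such labels.*

*(b) $\mathbb P(\max_{j_0<j<N-j_0}G_j\ge g)\le n^{-a/(2\sigma^2)+o(1)}$.*

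*(c) $\mathbb P(\max_jG_j\ge g)\le n^{-a/(2\tau^2)+o(1)}$. If $\tau>\sigma$, then also $\mathbb P(\max_{j\le j_0}G_j\ge g)\ge n^{-a/(2\tau^2)-o(1)}$.*

*(d) With probability at least $n^{-a/(2\sigma^2)-o(1)}$, we have $\max_jG_j\ge g$ and every maximizing cut is central.*

*Proof.* Let $\tilde y_i$ be the centered labels and $Z_j$ the sum of the first $j$ of them. Then $G_j=NZ_j^2/(j(N-j))\le2Z_j^2/\min(j,N-j)$, and Hoeffding's bound gives (a).

Hats denote quantities of the empirical label law. The function $\hat\Lambda$ and its first two derivatives converge locally uniformly to those of $\Lambda$. Also $2\hat\Lambda(\lambda)/\lambda^2\le4/|\lambda|$. Hence $\hat\sigma\to\sigma$ and $\hat\tau\to\tau$. We generate the order by i.i.d. uniform variables $U_i$.

(b) By symmetry, take $j_0<j\le N/2$. By Chernoff's bound, $U_{(j)}=(1+o(1))j/N$ uniformly in this range, except with negligible probability. Put
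$$
h(u)=\frac u{1-u},\qquad W(u)=\sum_i\tilde y_i\,\frac{\mathbf 1(U_i\le u)-u}{1-u}.
$$
Then $W$ is a martingale, and $G_j=(1+o(1))W(u)^2/(Nh(u))$ at $u=U_{(j)}$. For $u\le2/3$ its summands are bounded by $4$, so
$$
\mathbb Ee^{\lambda W(u)}\le\exp\big(\tfrac12\lambda^2e^{4|\lambda|}N\hat\sigma^2h(u)\big).
$$
Fix $\delta>0$. Cover $[j_0/(2N),2/3]$ by $O(\log n)$ intervals on each of which $h$ varies by a factor of at most $1+\delta$. On an interval with right endpoint $u$, apply Doob's inequality to $e^{\pm\lambda W}$ with
$$\lambda=\sigma^{-2}\sqrt{g/\big((1+\delta)Nh(u)\big)}=o(1).$$
This gives the bound $\exp\{-(1-o(1))g/(2(1+\delta)\sigma^2)\}$. Sum over the intervals and let $\delta\downarrow0$.

(c) For $j\le j_0$, Hoeffding's comparison gives $\mathbb P(|Z_j|\ge x)\le2e^{-x^2/(2j\hat\tau^2)}$. Together with symmetry and (b), this proves the upper bound.

If $\tau>\sigma$, the supremum defining $\tau^2$ is attained at some $\lambda\ne0$. There $\Lambda(\lambda)=\tau^2\lambda^2/2$ and $x:=\Lambda'(\lambda)=\tau^2\lambda$. Draw $j=\lceil(1+\delta)g/x^2\rceil\le j_0$ rows independently with probabilities $e^{\lambda\tilde y_i-\hat\Lambda(\lambda)}/N$. Whp they are distinct and have sum $j(x+o(1))$. Any order beginning with such a sequence has $G_j\ge g$. The uniform order begins with it with probability at least $N^{-j}$, which equals its tilted probability times $\exp\{-j(x^2/(2\tau^2)+o(1))\}$. Sum over these sequences and let $\delta\downarrow0$.

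For arbitrary labels with $N$ polynomial in $n$, the same upper bounds hold with $\sigma$ and $\tau$ replaced by $1$.

(d) Let $j_1=\#\{i:U_i\le1/2\}$. Then $Z_{j_1}=\frac12\sum_i\xi_i\tilde y_i$ for independent fair signs $\xi_i$. By Kolmogorov's bound, with probability at least $n^{-a/(2\sigma^2)-o(1)}$ we have $Z_{j_1}\ge\sqrt{gN}/2$ and $j_1/N\in[0.49,0.51]$. On this event, $G_{j_1}\ge4Z_{j_1}^2/N\ge g$.

Given the two halves, each is uniformly ordered. By the bound for arbitrary labels, whp all gains computed within either half are below $g/4$. Then $|Z_j-jZ_{j_1}/j_1|\le\sqrt{gj}/2$ for $j\le j_1$. For $j<N/100$, it follows that
$$
\sqrt{G_j}\le1.01\big(\sqrt j\,Z_{j_1}/j_1+\sqrt g/2\big)\le0.62\sqrt{G_{j_1}} .
$$
The other end is symmetric. ∎

Lemma 1 does not apply directly to a feature that has been offered before, since the node then depends on its values. We remove this dependence by fixing the feature's earlier splits in advance.

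A *walk* is a sequence of nodes $I_0=\{1,\dots,n\}\supset I_1\supset\cdots$. Step $t$ makes the CART split of $I_{t-1}$ with offered set $M_t$ and enters one child. The choice of child may depend on the splits so far, including the current one, on randomness independent of the data and the offers, and on the *schedule* $(M_t\cap S_*)_{t\ge1}$. Unless stated otherwise, we condition on this randomness, on the tie-breaking and on the schedule. The noise parts of the $M_t$ are then independent. A given noise feature is offered with probability at most $2/w$. A given set of $u$ noise features is missed with probability at most $e^{-u/(2w)}$.

A *script* on a feature set $K$ lists certain steps and gives for each a feature in $K$, a cut position and a side. Positions are counted from either end of the node or, for a signal feature, from $\gamma_k$. The *scripted walk* carries out the listed splits. At all other steps it acts like the walk with $M_t$ replaced by $M_t\setminus K$. It halts if a step is impossible. If the walk's own splits on $K$ up to step $t$ are those of the script, the two walks coincide up to step $t$.

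**Lemma 2 (Scripted walks).** *Fix a script on $K$, a step $t$ and a state $A$. Condition on the labels, all offered sets, the nodes $I_0,\dots,I_t$ of the scripted walk, and $I_t\cap N_A$. Then the orders of $I_t\cap N_A$ along the features of $K$ that are not desirable at $A$ are independent and uniform.*

*Proof.* Fix such a feature $k$ and a set $I$ of rows, and permute the entries of column $k$ within $I$. On the event $I\subseteq N_A$, this changes neither $N_A$ nor any Boolean term. By C1 and C2, it preserves the law of the data restricted to that event.

If also $I\subseteq I_t$, the first $t$ steps are unchanged. Indeed, column $k$ is read only at scripted splits on $k$. At such a split, the set of values in the node is unchanged and all rows of $I$ lie on the retained side. The conditional law is therefore invariant under these permutations, separately in each column. ∎

For noise features we use Lemma 2 with $A=\emptyset$, so that it applies to the whole node.

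## Appendix C: The Finite Sample Case

The *steered walk* takes side $z_k$ at a split on a signal feature $k$, and the child with more rows at a split on noise. Let $A_t$ be its set of signed signal features after $t$ steps. Put
$$
H=\lceil wn^\zeta\rceil,\qquad a_A=2\tau_A^2(\rho\alpha-2\zeta),\qquad g_A=a_A\log n .
$$
Here $\zeta>0$ is so small that $H\le n^{1-\zeta}$ for large $n$ and, for every stable $A$,
$$
a_A\ge20\zeta,\qquad \frac{a_A}{2\sigma_A^2}=\frac{\rho\alpha-2\zeta}{\theta(A)}>\rho+2\zeta . \tag{4}
$$
Also put $r_0=0$ and $r_i=(\log n)^{i/(s+2)}$ for $1\le i\le s+1$. Write $e_n=r_{s+1}=o(\log n)$.

Step $t$ of the steered walk is *regular* if $A=A_{t-1}$ is stable and the following holds.

- If a desirable feature is offered, the split is on a desirable feature $k$. If it is the $i$-th signal split, it lies within $r_i$ positions of $\gamma_k$.
- Otherwise, the split is an end cut on a noise feature, with gain at least $g_A$.

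By the law of large numbers, whp every $N_A$ has $(\mathrm{vol}(Q_A)+o(1))n$ rows and a label distribution within $o(1)$ of $\nu_A$. Let $E_t$ be the event that this holds and that steps $1,\dots,t$ are regular. On $E_t$, with $t\le H$ and $A=A_t$,
$$
|N_A\setminus I_t|\le2Hj_0=o(n),\qquad|I_t\setminus N_A|\le s\,r_{|A|}. \tag{5}
$$
In particular, $I_t$ and $I_t\cap N_A$ are $A$-typical.

**Lemma 3 (Features offered repeatedly).** *Consider any walk, a noise feature $k$ and a step $t\le H$. Let $\Phi$ be a property that a uniform order of any $A$-typical node has with probability at most $\varphi$. Consider the event that all of the following hold:*

- *$k\in M_t$;*
- *$I_{t-1}$ is $A$-typical, and its order along $k$ has property $\Phi$;*
- *every earlier split on $k$ removed at most $j_0$ rows from the walk's node and had gain at least $20\zeta\log n$.*

*For large $n$, this event has probability at most $4\varphi/w$. If we also require at least one earlier split on $k$, the probability is at most $n^{-3\zeta}\varphi/w$.*

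*Proof.* If there are $r$ earlier splits on $k$, they follow one of at most $(2j_0H)^r$ scripts on $\{k\}$. Fix one. The feature is offered at the $r+1$ required steps with probability at most $(2/w)^{r+1}$. Given the offers, apply Lemma 2 successively along the scripted walk. By Lemma 1(a), each listed split has the required gain with conditional probability at most $2n^{-5\zeta}$. The condition at step $t$ then has conditional probability at most $\varphi$. The contribution of $r$ is thus at most
$$
\frac{2\varphi}w\Big(\frac{8j_0Hn^{-5\zeta}}w\Big)^r=\frac{2\varphi}w\big(n^{-4\zeta+o(1)}\big)^r .
$$
Sum over $r\ge0$, or over $r\ge1$. ∎

Let $G_k^b(I;j)$ be the best gain in $I$ among the cuts along $k$ with at most $j$ rows on side $b$. Call a feature *unused* if the walk has not yet split on it. The next lemma shows that the end cuts of unused features are essentially determined by the data, and so are shared by different trees.

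**Lemma 4 (End cuts persist).** *Whp the following holds for all $t\le H$ such that $E_t$ occurs, all noise features $k$ unused after step $t$, and both signs $b$. With $A=A_t$,*
$$
G_k^b(I_t;2j_0)\ge G_k^b(N_A;j_0)-e_n,\qquad G_k^b(I_t;j_0)\le G_k^b(N_A;2j_0)+e_n .
$$

*Proof.* Fix $k$ and $A$, and run the walk with the empty script on $\{k\}$. Let $B=N_A\setminus I_u$, where $u\le H$ is its last step at which this set has at most $2Hj_0$ rows. The pair $(N_A,B)$ is independent of column $k$. In the situation of the lemma, the actual walk satisfies $N_A\setminus I_t\subseteq B$.

Consider the $2j_0$ lowest and the $2j_0$ highest rows of $N_A$ along $k$. More than $r_s$ of them lie in $B$ with probability at most $(4j_0|B|/|N_A|)^{r_s}$. This is negligible when $|N_A|\asymp n$, so we may exclude it for all $k$ and $A$.

Now take a threshold that gives an end cut of $I_t$ or of $N_A$, and apply it to the other set. By (5), the two small sides differ in at most $(s+1)r_s$ rows, and both have at most $2j_0$ rows. The label means of the two large sides differ by $O(Hj_0/n)$. By (2) and (3), the gains differ by at most $4(s+1)r_s+o(1)\le e_n$. ∎

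**Lemma 5 (Steps in stable states are regular).** *Whp, for every $t\le H$, if $E_{t-1}$ holds and $A_{t-1}$ is stable, then step $t$ is regular. Moreover, the signal splits at these steps have threshold $\gamma_k+o(1)$ and $\Delta\ge\epsilon_0-o(1)$.*

*Proof.* We may assume that the schedule offers each signal feature at most $2n^\zeta$ times in the first $H$ steps. Fix a stable $A$, and consider the steps $t$ at which $E_{t-1}$ holds and $A_{t-1}=A$.

*Step 1: some offered noise feature has gain at least $g_A$.* Given the labels and the signal columns, the noise columns are independent. By Lemma 1(c), whp at least $wn^{2\zeta-o(1)}$ noise features satisfy $G_k^{-1}(N_A;j_0)\ge g_A+e_n$. At most $H$ of them have been used. By Lemma 4, each unused one has gain at least $g_A$ in $I_{t-1}$. The set of unused ones is determined before $M_t$ is drawn, so it is missed with negligible probability.

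*Step 2: among offered noise features, only end cuts reach $g_A$.* By Lemma 3, Lemma 1(b) and (4), the probability of an exception at any of these steps is at most
$$
Hp\cdot\frac4w\,n^{-\rho-2\zeta+o(1)}=n^{-\zeta+o(1)} .
$$

*Step 3: no offered signal feature that is not desirable reaches $g_A$.* During regular steps, every offer of a desirable feature leads to a signal split. A feature that has ceased to be desirable never becomes so again. A signal feature can therefore be split only at one of its first $s$ offers. The splits on $S_*$ thus follow one of $(\log n)^{O(1)}$ scripts.

For each script and each offer, Lemma 2, Lemma 1(c), (3) and (5) bound the probability of reaching $g_A$ by $n^{-\rho\alpha+2\zeta+o(1)}$. By (4) and $\tau_A\le1$, this is at most $n^{-10\zeta+o(1)}$. The sum over scripts and offers tends to zero.

Steps 1–3 settle the steps at which no desirable feature is offered. They also show that every offered feature that is not desirable has gain $O(j_0)$.

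*Step 4: a desirable feature is offered.* Let $k$ be desirable and write $d=d_{A,k}$. By (3), (5) and the uniform law of large numbers for half-lines, the impurity decrease of $k$ at threshold $v$ converges uniformly to
$$
\mathrm{vol}(Q_A)\,d^2\,\frac{(\min(v,\gamma_k)-v\gamma_k)^2}{v(1-v)} .
$$
This function has a unique maximum at $v=\gamma_k$, of value at least $\epsilon_0$. So the split is on a desirable feature $k$, at threshold $\gamma_k+o(1)$. Its child means converge to the means $\mu_\pm$ of $\nu_{A\cup\{(k,\pm1)\}}$.

Suppose that it is the $i$-th signal split and lies $e>r_i$ positions above $\gamma_k$; the other direction is symmetric. Moving these $e$ rows to the upper child cannot reduce the sum of squares. Their mean label is therefore at least as close to the lower child's mean as to the upper child's mean. It thus differs from $\mu_+$ by at least $|d|/2-o(1)$.

By (5), all but $sr_{i-1}=o(e)$ of these rows form an initial segment of $I_{t-1}\cap N_{A\cup\{(k,+1)\}}$ along $k$. This set has mean label $\mu_++o(1)$. For each script, Lemma 2 shows that it is uniformly ordered along $k$. By Hoeffding's bound, some initial segment of length at least $r_i/2$ has a mean deviating by $|d|/3$ with probability $O(e^{-cr_i})$, for a constant $c>0$. The sum over the $(\log n)^{O(1)}$ scripts and the at most $s^2$ possible steps tends to zero. ∎

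**Lemma 6 (The test point follows the steered walk).** *Whp, $\mathcal P^*$ agrees with the steered walk up to the last step $t\le H$ for which $E_t$ holds.*

*Proof.* Here we do not condition on $\mathbf x^*$. The two agree at signal splits by Lemma 5 and C3. The noise splits define a box that constrains at most $H$ noise coordinates. By (5), it contains a fraction $1-o(1)$ of the rows of $N_{A_t}$.

For each $A$, the noise coordinates of the rows of $N_A$ are i.i.d. uniform. Boxes constraining at most $H$ coordinates pick out $e^{O(H\log n)}=e^{o(n)}$ subsets. By the Vapnik–Chervonenkis bound, our box has volume $1-o_P(1)$. It does not depend on the noise coordinates of $\mathbf x^*$, so under either alternative in C3 it contains them whp. ∎

### Proof of Proposition 1

Since $\alpha<1$, $w$ grows polynomially. Whp the schedule has the following properties, which we assume.

- The times $T_k$, $k\in S_*$, are distinct and at most $w\log\log n$.
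- No signal feature is offered in the $w/\log n$ steps that follow time $0$ or any of these times.

**(a)** During regular steps, a desirable feature is split at its first offer. The steered walk therefore carries out the scan. All states before $A(\pi,z)$ are stable, so Lemma 5 gives $E_{t_*}$ whp. This proves (a) for the steered walk, and Lemma 6 transfers it to $\mathcal P^*$.

For the guided path, use $z_k$ as the coin at the first split on $k\in S_*$ with $\Delta\ge\epsilon$. By Lemma 5, whp this path also agrees with the steered walk up to step $t_*$.

Given the schedule and $z$, both $t_*$ and $A=A(\pi,z)$ are fixed. It remains to prove (b) and (c) for an arbitrary walk that is steered up to step $t_*$.

**(b)** Write $\sigma=\sigma_A$ and $\tau=\tau_A$. Since $A$ is fragile, we can choose $a$ with
$$
2\tau^2\rho\alpha<a<2\sigma^2\rho .
$$
Put $g=a\log n$ and $4\chi=\rho-a/(2\sigma^2)$, so that $0<4\chi<\rho(1-\alpha)$. Let $L=\lceil wn^{-2\chi}\rceil$ and $N_0=wn^{-\chi}$. Call steps $t_*+1,\dots,t_*+L$ the *late* steps.

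We show that whp the walk ends, or its node drops below $N_0$ rows, during the late steps. It then ends by step $t_*+L+N_0<t_*+w/\log n$, which gives (b).

*Step 1: fresh features are plentiful.* Call a noise feature *fresh* if it has not been offered before. Suppose that $u\ge p/\log^5n$ features are fresh. By the hypergeometric Chernoff bound, the next step offers between $u/(2w)$ and $2u/w$ of them, except with negligible probability. For large $n$,
$$(p-s)(1-2/w)^{2w\log\log n}\ge p/\log^5n.$$
By induction, whp every late step offers at least $m/(2\log^5n)$ fresh features.

*Step 2: nodes with at least $N_0$ rows remain $A$-typical.* Whp no noise feature is offered more than $\log^2n$ times up to step $t_*+L$. Let $K$ be the set of features split at late steps; these are all noise. The splits on $K$, including earlier ones, follow one of $\exp(O(L\log^3n))$ scripts, where the count includes the choice of $K$.

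Fix a script that lists every late step up to $t$. By Lemma 2, its node $I_t$ is a uniformly random subset of $I_{t_*}$, of a size determined by $|I_{t_*}|$ and the script. Suppose this size is at least $N_0$. By Hoeffding's bound, the two label distribution functions differ by more than $1/\log n$ with probability at most $2n\exp(-2N_0/\log^2n)$. Since $N_0/L\sim n^\chi$, the sum over scripts and steps tends to zero.

*Step 3: features offered before rarely reach $g$.* Call a late step *live* if it starts from an $A$-typical node and offers at least $m/(2\log^5n)$ fresh features. Call it *quiet* if every offered feature that is not fresh has gain below $g$.

A feature already split at a late step is offered with probability at most $2L/w$. On $E_{t_*}$, Lemma 3 applies to all other features. With Lemma 1(c), this gives
$$
\mathbb P(E_{t_*},\ \text{step }t\text{ is live but not quiet})\le\frac{2L}w+n^{\rho\alpha-a/(2\tau^2)+o(1)}=o(1).
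$$
By Markov's inequality, whp fewer than $L/2$ late steps are live but not quiet.

*Step 4: live quiet steps produce central cuts.* Condition on the labels, the signal columns, all offered sets, and the columns offered before step $t$. This determines the walk so far and whether step $t$ is live and quiet. The fresh features order the node independently and uniformly.

At a live quiet step, the split is central if one fresh feature has the property in Lemma 1(d) and no other fresh feature reaches $g$. These events are disjoint for different features. A central cut therefore has conditional probability at least
$$
\frac m{2\log^5n}\,n^{-a/(2\sigma^2)-o(1)}\big(1-m\,n^{-a/(2\tau^2)+o(1)}\big)=\frac{n^{4\chi-o(1)}}w .
$$
A walk contains at most $100\log n$ central cuts, since each removes at least $1\%$ of the rows. A binomial variable with $\lfloor L/2\rfloor$ trials and the above success probability has mean $n^{2\chi-o(1)}$, so whp it exceeds $100\log n$. By stochastic domination, whp fewer than $L/2$ late steps are live and quiet.

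By Steps 3 and 4, whp some late step is not live. By Steps 1 and 2, the walk has then ended or its node has fewer than $N_0$ rows.

**(c)** Whp every feature is offered at most $2n/w$ times in the first $n$ steps. The splits on a single noise feature, or on $S_*$, then follow one of $\exp(O((n/w)\log n))=e^{o(n)}$ scripts.

Fix a script, a step, a cut position, a state $A'$, and a scripted feature that is not desirable at $A'$. By Lemma 2 and Lemma 1(a), the corresponding cut of $I_t\cap N_{A'}$ has gain at least $\epsilon n/2$ with probability at most $2e^{-\epsilon n/8}$. By the union bound, whp this never happens along the walk.

Taking $A'=\emptyset$ proves (c) for noise features. If $A$ is terminal, take $A'=A$. After step $t_*$, at most $sr_s$ rows of the node lie outside $N_A$, so (3) proves (c) for signal features. If $A$ is not terminal, it is fragile, and by (b) no signal feature is offered again. ∎

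### Proof of Proposition 2

The reachable states are the subsets of $D^*$, and all of them are stable. By Lemmas 5 and 6, whp $E_H$ holds and $\mathcal P^*$ follows the steered walk for $H$ steps. Whp each signal feature is offered at least $s$ times before step $H/2-1$. Then $A_{t-1}=D^*$ for all $t\in(H/2,H]$.

Put $g'=2\tau_{D^*}^2(\rho\alpha-\zeta/2)\log n$. Let $\mathcal K$ be the set of noise features $k$ such that
$$
G_k^{-1}(N_{D^*};j_0)\ge g'+e_n\qquad\text{and}\qquad G_k^{+1}(N_A;2j_0)<10\zeta\log n\quad\text{for all }A\subseteq D^* .
$$

*The size of $\mathcal K$.* Condition on the labels and the signal columns. By Lemma 1(c), the first condition has probability $n^{-\rho\alpha+\zeta/2+o(1)}$. For each $A$, the second depends only on the ordered $2j_0$ highest rows of $N_A\supseteq N_{D^*}$. By Lemma 1(a), it fails with probability $o(1)$.

Given these rows, the remaining rows of $N_{D^*}$ are uniformly ordered. Each sequence of $j_0$ lowest rows of $N_{D^*}$ then has at most twice its unconditional probability. Imposing the second condition thus changes the probability of the first by a factor $1-o(1)$. The columns are independent, so $|\mathcal K|=wn^{\zeta/2+o(1)}$ whp.

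*The sign.* Suppose that the first split on $k\in\mathcal K$ occurs by step $H$. It is an end cut with gain at least $20\zeta\log n$. By Lemma 4 and the second condition, it cannot be at the upper end. The path therefore takes side $+1$.

*Almost all of $\mathcal K$ is used.* Call a step in $(H/2,H]$ *high* if its split has gain at least $g'$. We count high steps of two kinds.

- The feature was unused. By Lemma 4, its best gain in $N_{D^*}$ is at least $g'-e_n$. By Lemma 1(c) and Markov's inequality, whp there are at most $wn^{\zeta/2+o(1)}=o(H)$ such features. Each accounts for at most one step of this kind.
- The feature had been used. By the second bound of Lemma 3, the expected number of such steps on $E_H$ is at most
$$Hp\cdot\frac{n^{-3\zeta}}w\,n^{-\rho\alpha+\zeta/2+o(1)}=o(H).$$

Hence whp some step in $(H/2,H]$ is not high.

On the other hand, whp every step at which at least $w\log^2n$ members of $\mathcal K$ are unused offers one of them. By Lemma 4, any such step in $(H/2,H]$ is high. So whp fewer than $w\log^2n=o(|\mathcal K|)$ members of $\mathcal K$ are unused after step $H$. The proposition follows with $c=\zeta/3$. ∎
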